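\documentclass[12pt]{article}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[margin=1.1in]{geometry}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\cR}{{\cal R}}
\newcommand{\cX}{{\cal X}}
\newcommand{\bn}{{\bf n}}
\newcommand{\be}{{\bf e}}

\title{What a Fit of the Uniform Distribution Function Certifies about a Knot-Point Set: Sharp Dimension Free Exponents for Higher Order Spline Working Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the choice of a fixed set of knot-points for the $k$-th order spline Highly Adaptive Lasso (HAL). Van der Laan (2023) proposed to judge such a set by one number, the error $\epsilon$ with which its zero order splines fit the uniform distribution function on $[0,1]^d$. We ask what this number guarantees when $k$-th order splines with the same knots approximate an arbitrary $k$-th order primitive of a function of bounded variation.

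For the proposed least squares fit, the $L^2$-error is at most $\epsilon^{(2k+1)/4}$ up to logarithms, and no larger exponent holds in all dimensions. If the fit has non-negative coefficients and is measured in $L^a$, the $L^q$-error is at most $\epsilon^{\gamma-o(1)}$ with $\gamma=\min\{(k+1)/2,\frac{a}{a+1}(k+1/q)\}$, and this exponent is sharp in every dimension $d\geq2$. The main tool is a sampling inequality for functions of mixed smoothness that assumes nothing about the points except small discrepancy.

As a consequence, HAL attains the rate $n^{-(k+1)/(2k+3)}$, up to logarithms, on any low-discrepancy set of $n^{2/(2k+3)+\eta}$ knots, $\eta>0$, and for lattices the exponent $2/(2k+3)$ cannot be lowered. Every low-discrepancy design has the optimal error exponent for predicting the Brownian sheet uniformly over the cube. The exact exponent for supremum norm recovery in $H^r_{\rm mix}$ from a rank-1 lattice is $\min\{r/2,r-1/2\}$.
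\end{abstract}

\section{Introduction}
We consider approximation and estimation of a $d$-variate function by tensor product splines whose knots are fixed in advance. The Highly Adaptive Lasso \citep{BL16} minimizes an empirical risk over combinations of such splines under an $L_1$-constraint. With all knots available, its rate depends on $d$ only through logarithms \citep{BiL19,FGS21,KFG24}. Computation forces a restriction of the knots. Outcome-blind rules for doing so have been compared empirically by \citet{WQ26}, and low-discrepancy knots were used for smoothing splines by \citet{Meng20}.

\citet{vdL23} builds working models of every order $k$ from a single family of knot-point sets $\cR(d,J)$ of size $J$. Appendices A and B of that article propose to find these sets by fitting the uniform distribution function with zero order splines, which can be done with error $J^{-1}$ up to logarithms. It is conjectured there that the same error then holds for all distribution functions. That rate is too optimistic. Any $J$ knots leave an empty slab of width $1/(J+1)$, and an orthant indicator with corner in the middle of it is at $L^2$-distance at least $cJ^{-1/2}$ from the working model (Lemma \ref{hole}). So no fixed set has the approximation property that the article assumes of $\cR(d,J)$.

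The proposal does raise a question that seems not to have been studied. {\em If all we know about a knot-point set is that it fits the uniform distribution function within $\epsilon$, how well must it approximate the whole $k$-th order class?} Arguments based on the covering radius give an exponent of $\epsilon$ that decays like $1/d$. We show that the exponent need not decay, and we determine its best dimension free value. For approximation in $L^2$ the answer is as follows.
\begin{center}
\begin{tabular}{lcc}
\toprule
Fit of the uniform distribution function & $k=0$ & $k\geq1$\\
\midrule
$L^2$-norm, real coefficients & $1/4$ & $(2k+1)/4$\\
$L^2$-norm, non-negative coefficients & $1/3$ & $(k+1)/2$\\
supremum norm, non-negative coefficients & $1/2$ & $(k+1)/2$\\
\bottomrule
\end{tabular}
\end{center}
The entry $1/2$ matches the slab bound. In this sense the idea behind the conjecture is right: a knot-point set that is nearly optimal for the uniform distribution function is nearly optimal for the class of all distribution functions.

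By duality the problem concerns the size of a function of mixed smoothness that vanishes on the knots. For isotropic smoothness this is governed by the distance to the nearest point \citep{NWW05,KS20}. For mixed smoothness the sharp results known to us concern random or specially structured designs, such as sparse grids \citep{DTU18,RW17}, sparse grids corrected by digital nets \citep{KNU26}, and unions of lattices \citep{CG26}. The closest work is \citet{BKUV17}. For supremum norm recovery in $H^r_{\rm mix}$ from the best rank-1 lattice of size $J$, they prove the lower bound $J^{-r/2}$ and, up to logarithms, the upper bound $J^{-(r-1/2)/2}$; see also \citet{KWW09}. We obtain the exact exponent, and our upper bound holds for every low-discrepancy set. One of our lower bounds is their aliasing argument. Applying a cubature error bound to a product of two functions is also a known device, familiar from sampling discretization \citep{T19}. The new step is to combine it with positivity and a count of large wavelet coefficients, iterated over thresholds in the manner of De Giorgi.

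\subsection{Organization of article}
In Section \ref{s2} we define the criteria and state the main theorems. Section \ref{s3} gives the dual formulation and the wavelet frames. In Section \ref{s4} we prove the sampling inequality, and in Section \ref{s5} the upper bound for real coefficients. Section \ref{s6} constructs knot-point sets showing sharpness. Section \ref{s7} treats HAL, the Brownian sheet and lattices, and Section \ref{s8} concludes. A notation index follows the references. The Appendix contains the longest construction, which proves sharpness for real coefficients.

\section{Three criteria for a knot-point set, and what each of them certifies}\label{s2}
Let $\mu$ be Lebesgue measure on $[0,1]^d$ and $F(x)=\prod_ix_i$. We write $\|\cdot\|_q$ for the $L^q(\mu)$-norm, where $\|\cdot\|_\infty$ is the supremum over the closed cube for functions defined everywhere. For $u\in[0,1]^d$ let
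\[
\phi_u^k(x)=\prod_{i=1}^dI(x_i\geq u_i)\frac{(x_i-u_i)^k}{k!}.
\]
The class ${\cal F}^{(k)}_M$ of $k$-th order primitives consists of the functions $\int\phi^k_u\,d\rho(u)$, where $\rho$ is a signed measure of total variation at most $M$. Throughout, $k\geq0$, $1\leq q\leq\infty$ and $k+1/q>0$.

\begin{definition}{\bf (Approximation error of a knot-point set)}
For a finite non-empty set $\cR\subset[0,1]^d$ let
\[
E_{k,q}(\cR,\Lambda)=\sup_{Q\in{\cal F}^{(k)}_1}\ \inf_{\|\beta\|_1\leq\Lambda}\Big\|Q-\sum_{u\in\cR}\beta(u)\phi_u^k\Big\|_q .
\]
We write $E_{k,q}(\cR)$ when $\beta$ is unconstrained.
\end{definition}

\begin{definition}{\bf (The criteria)}
For $1\leq a\leq\infty$ let
\[
\epsilon(\cR)=\min_{\alpha}\Big\|F-\sum_{u\in\cR}\alpha(u)\phi_u^0\Big\|_2,\qquad
\epsilon_a^+(\cR)=\min_{\alpha\geq0}\Big\|F-\sum_{u\in\cR}\alpha(u)\phi_u^0\Big\|_a .
\]
The dispersion $\delta(\cR)$ is the largest volume of an open axis-parallel box in the cube that contains no knot.
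\end{definition}
The criterion of \citet{vdL23} is $\epsilon(\cR)$. Equal weights show that $\epsilon^+_\infty(\cR)$ is at most the star discrepancy $D^*(\cR)$. We call sets of size $J$ {\em low-discrepancy} if $D^*(\cR)=O(J^{-1}\log^dJ)$. Halton and Sobol' points qualify, and so does a suitable rank-1 lattice $\{iz/J \bmod 1:0\leq i<J\}$, $z\in\mathbb Z^d$, for each $J$ \citep[Chapters 3--5]{N92}.

We always take $0<\epsilon\leq1/4$ and put $\ell=\log(1/\epsilon)$. Constants $C,c>0$ may change from line to line. They depend on $d$ and on fixed exponents such as $k,q,a,\eta$, but never on $\cR$ or $\epsilon$. We read $a/(a+1)$ as $1$ if $a=\infty$.

\begin{theorem}\label{thpos}{\bf (Non-negative coefficients)}
Let
\[
\gamma=\min\Big\{\frac{k+1}{2},\ \frac{a}{a+1}\Big(k+\frac1q\Big)\Big\}.
\]
(i) For every $d\geq1$ and $\eta>0$, if $\epsilon_a^+(\cR)\leq\epsilon$ then $E_{k,q}(\cR,C\ell^C)\leq C\epsilon^{\gamma-\eta}$.\newline
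(ii) For every $d\geq2$ and $\epsilon$ there is a set $\cR$ of at most $C\ell^d/\epsilon$ knots with $\epsilon_a^+(\cR)\leq\epsilon$ and $E_{k,q}(\cR)\geq c\,\ell^{-C}\epsilon^\gamma$.
\end{theorem}

\begin{theorem}\label{threal}{\bf (Real coefficients)}\newline
(i) For every $d\geq1$, if $\epsilon(\cR)\leq\epsilon$ then $E_{k,2}(\cR)\leq C\ell^C\epsilon^{(2k+1)/4}$.\newline
(ii) For every $k$ and $\eta>0$ there is a dimension $d$ in which, for arbitrarily small $\epsilon$, some $\cR$ has $\epsilon(\cR)\leq\epsilon$ and $E_{k,2}(\cR)\geq c\,\epsilon^{(2k+1)/4+\eta}$.
\end{theorem}

In the plane it is enough that the knots leave no large hole. In high dimensions this is far from enough.

\begin{theorem}\label{thdisp}{\bf (Dispersion)}\newline
(i) For $d=2$ and $\eta>0$, if $\delta(\cR)\leq\epsilon$ then $E_{k,q}(\cR,C\ell^C)\leq C\epsilon^{\min\{(k+1)/2,\,k+1/q\}-\eta}$.\newline
(ii) For every $d$ and arbitrarily small $\epsilon$, some $\cR$ has $\delta(\cR)\leq\epsilon$ and $E_{k,q}(\cR)\geq c\,\epsilon^{(k+1)/(\lfloor d/2\rfloor+1)}$.
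\end{theorem}

\section{Dual formulation and localized frames}\label{s3}
\subsection{Functions that vanish on the knots}
For $s\subset\{1,\ldots,d\}$ let $\partial_s=\prod_{i\in s}\partial_i$, and let $\partial=\partial_1\cdots\partial_d$. For integrable $g$ define the continuous function $\bar\mu^{k+1}(g)(u)=\int\phi_u^kg\,d\mu$, and write $\bar\mu=\bar\mu^1$. Then $\partial^{k+1}\bar\mu^{k+1}(g)=\pm g$.

\begin{lemma}\label{dual}
Let $1/p+1/q=1$.\newline
(a) If $f=\bar\mu^{k+1}(g)$ satisfies $\|f\|_\infty\leq\Lambda\max_{\cR}|f|+\kappa\|g\|_p$ for all $g\in L^p$, then $E_{k,q}(\cR,\Lambda)\leq\kappa$.\newline
(b) We have
\begin{align*}
E_{k,2}(\cR)&=\sup\{\|f\|_\infty:\ f=\bar\mu^{k+1}(g),\ \|g\|_2\leq1,\ f=0\mbox{ on }\cR\},\\
\epsilon(\cR)&=\sup\Big\{\int f\,d\mu:\ f=\bar\mu(g),\ \|g\|_2\leq1,\ f=0\mbox{ on }\cR\Big\}.
\end{align*}
(c) If $f\neq0$ is smooth, has compact support in $(0,1)^d$ and vanishes on $\cR$, then $E_{k,q}(\cR)\geq\|f\|_\infty/\|\partial^{k+1}f\|_p$.
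\end{lemma}
{\bf Proof:} If $Q=\int\phi_u^kd\rho(u)$ and $f=\bar\mu^{k+1}(g)$, then $\int Qg\,d\mu=\int f\,d\rho$. By the minimax theorem, the distance from $Q$ to the splines with $\|\beta\|_1\leq\Lambda$ equals $\sup_{\|g\|_p\leq1}\{\int f\,d\rho-\Lambda\max_\cR|f|\}$. This gives (a). Part (b) is the formula for the distance to a subspace of $L^2$, together with $F=\int\phi^0_u\,d\mu(u)$. In (c), $f=\bar\mu^{k+1}(g)$ with $g=\pm\partial^{k+1}f$. This $g$ is orthogonal to the splines with knots in $\cR$, and $\int\phi_u^kg\,d\mu=f(u)$. $\Box$

\medskip
Call a function {\em elementary} if it is a finite sum of products of univariate Lipschitz functions. Let $\nu$ be the measure with masses $\alpha(u)$ on $\cR$, and suppose that its distribution function $F_\nu$ satisfies $\|F-F_\nu\|_a\leq\epsilon$. Let $1/a+1/a'=1$. We use the Koksma--Hlawka inequality in the form
\begin{equation}\label{KH}
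\Big|\int G\,d(\mu-\nu)\Big|\leq C\epsilon\sum_s\|\partial_sG\|_{a'} .
\end{equation}
It holds for elementary $G$ in two cases. If $G$ vanishes on all upper faces $\{x_i=1\}$, the integral equals $\pm\int(F-F_\nu)\partial G\,d\mu$. If $a=\infty$, no vanishing is needed. Integration by parts then bounds the integral by $\epsilon\sum_s\int|\partial_sG(x_s,1_{-s})|dx_s$, and the traces are bounded using $|h(1)|\leq\int_0^1(|h|+|h'|)$.

\subsection{Two localized frames}
\begin{definition}{\bf (Localized frame)}
A family $\psi_{j,l}$, $j\geq0$, of Lipschitz functions on $[0,1]$ is a localized frame if the following hold.
\begin{itemize}
\item The functions $2^{j/2}\psi_{j,l}$ form a Parseval frame of $L^2[0,1]$.
\item $|\psi_{j,l}|\leq C$, $|\psi_{j,l}'|\leq C2^j$, and $\psi_{j,l}$ is supported in an interval $I_{j,l}$ of length at most $C2^{-j}$.
\item For each $j$, an interval of length $2^{-j}$ meets at most $C$ of the $I_{j,l}$.
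\end{itemize}
\end{definition}
The {\em plain frame} is the orthonormal wavelet basis on the interval of \citet{CDV93}, with continuously differentiable wavelets and as many vanishing moments as we need. We number the levels so that $j=0$ holds the coarse scaling functions, and we take $I_{0,l}=[0,1]$.

The {\em folded frame} is $\psi_{j,l}(x)=\{\Psi_{j,l}(x)-\Psi_{j,l}(2-x)\}/\sqrt2$, where $\Psi_{j,l}$ is the same basis on $[0,2]$. It is a Parseval frame because odd reflection about $1$, divided by $\sqrt2$, is an isometry of $L^2[0,1]$ into $L^2[0,2]$. For $j\geq1$, $I_{j,l}$ is the image of the supporting interval of $\Psi_{j,l}$ under $x\mapsto\min(x,2-x)$. All members of the folded frame vanish at $1$.

For $j\in\mathbb N_0^d$ we use the same symbols $\psi_{j,l}$ and $I_{j,l}$ for tensor products. Put $|j|=\sum_ij_i$ and
\[
c_{j,l}=c_{j,l}(f)=2^{|j|}\int f\psi_{j,l}\,d\mu,\qquad
\|f\|_{r,p}=\sup_j2^{r|j|}\Big(2^{-|j|}\sum_l|c_{j,l}|^p\Big)^{1/p},
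\]
with the usual change for $p=\infty$. Then $|c_{j,l}|\leq2^{-(r-1/p)|j|}\|f\|_{r,p}$. So if $r>1/p$, $f$ is continuous and $\|f\|_{r,p}<\infty$, the expansion $f=\sum c_{j,l}\psi_{j,l}$ converges absolutely and uniformly.

\begin{lemma}\label{decay}
For the folded frame, $\|\bar\mu^{k+1}(g)\|_{k+1,p}\leq C\|g\|_p$ for $1\leq p\leq\infty$.
\end{lemma}
{\bf Proof:} Let $d=1$. The function $f=\bar\mu^{k+1}(g)$ and its first $k$ derivatives vanish at $1$. Its odd reflection therefore has a $(k+1)$-th weak derivative, whose modulus is the even reflection of $|g|$. Taylor's formula and the vanishing moments give $|c_{j,l}|\leq C2^{-kj}\int_{I_{j,l}}|g|$ for $j\geq1$. This bound is trivial for $j=0$. Thus $c_{j,l}$ is the integral of $g$ against a kernel bounded by $C2^{-kj}$ and supported in $I_{j,l}$. For general $d$ the kernels multiply, so $|c_{j,l}|\leq C2^{-k|j|}\int_{I_{j,l}}|g|\,d\mu$. H\"older's inequality and the bounded overlap of the boxes finish the proof. $\Box$

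\section{A sampling inequality for arbitrary knot-point sets}\label{s4}
\begin{theorem}\label{thsamp}
Let $1\leq p\leq\infty$, $r>1/p$ and $\gamma=\min\{r/2,\frac{a}{a+1}(r-1/p)\}$.\newline
{\bf Assumptions:} One of the following holds.
\begin{itemize}
\item[(A1)] $\epsilon_a^+(\cR)\leq\epsilon$, and either $a=\infty$ or the frame is the folded one.
\item[(A2)] $d=2$, $a=\infty$ and $\delta(\cR)\leq\epsilon$.
\end{itemize}
{\bf Conclusion:} For every integer $m\geq1$ and every continuous $f$,
\begin{equation}\label{samp}
\|f\|_\infty\leq(C\ell)^{Cm}\Big\{\max_\cR|f|+\epsilon^{\gamma-C/m}\|f\|_{r,p}\Big\},
\end{equation}
where $C$ depends on neither $m$ nor $f$.
\end{theorem}

\subsection{Idea of the proof}
If $f$ is small on the knots, its large terms at one level must be cancelled there by terms at other levels. Under $\mu$ no such cancellation takes place, and $\nu$ is close to $\mu$ except on small boxes. The cancellation must therefore take place on small intersections of supports. Since $\nu$ is positive, a few small boxes carry little mass, so there must be many cancelling terms. Hence the number of large coefficients grows rapidly whenever the threshold is lowered by a logarithmic factor. This cannot go on for long.

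\subsection{Proof of Theorem \ref{thsamp}}
{\bf Thresholds:} Assume $\|f\|_{r,p}=1$. Choose $j_{\max}\leq C\ell$ so that the levels $|j|>j_{\max}$ contribute at most $\epsilon^\gamma$ to $f$, uniformly. From now on only levels with $|j|\leq j_{\max}$ are counted. Let $B\leq C\ell^d$ be their number, and let $t_0$ be the largest $|c_{j,l}|$ among them. Then
\begin{equation}\label{ft0}
\|f\|_\infty\leq CBt_0+\epsilon^\gamma .
\end{equation}
Let $L=C_0B$, where the constant $C_0\geq2$ is fixed below, and let $t_i=t_0L^{-i}$. If $t_m\leq\max_\cR|f|+\epsilon^\gamma$, then (\ref{samp}) follows from (\ref{ft0}). So assume the opposite. Put
\[
S_j(t)=\{l:|c_{j,l}|\geq t\},\qquad N(t)=\max_j|S_j(t)| .
\]
Then $1\leq N(t_0)\leq\cdots\leq N(t_m)\leq C2^{j_{\max}}\leq\epsilon^{-C}$.

Fix $t\in\{t_1,\ldots,t_m\}$, and write $N=N(Lt)$ and $N'=N(t)$. Choose a level $j$ with $|S_j(Lt)|=N$. Put $v=2^{-|j|}$ and $w=Nv$, so that $v\leq w\leq C$. We shall prove
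\begin{equation}\label{growth}
(N'/N)^2\geq cL^{-Cm}\epsilon^{-1}v^2w^{1/a-1}.
\end{equation}
To this end write
\[
f=\sum_{j'}g_{j'}+e,\qquad g_{j'}=\sum_{l\in S_{j'}(t)}c_{j',l}\psi_{j',l},\qquad\|e\|_\infty\leq C_1Bt .
\]
The bound on $e$ uses bounded overlap and $\epsilon^\gamma<t$. Define
\[
h=\sum_{l\in S_j(Lt)}{\rm sign}(c_{j,l})\psi_{j,l},\qquad H=\sum_{l\in S_j(Lt)}|\psi_{j,l}| .
\]
Then $|h|\leq H\leq C$, both functions are supported in a set of measure at most $Cw$, and
\begin{equation}\label{test}
\int fh\,d\mu=v\sum_{l\in S_j(Lt)}|c_{j,l}|\geq Ltw .
\end{equation}

{\bf Proof of (\ref{growth}) under (A1):} Let $\nu\geq0$ be a measure on $\cR$ with $\|F-F_\nu\|_a\leq\epsilon$, and put $D=\epsilon w^{-1/a}$. Say that an elementary function $G$ has {\em scale} $i\in\mathbb N_0^d$ if $|\partial_sG|\leq C\prod_{b\in s}2^{i_b}$ almost everywhere, for all $s$ including the empty set. The functions $h$ and $H$ have scale $j$, and $g_{j'}/t_0$ has scale $j'$. A product of functions of scales $i$ and $i'$ has scale $i\vee i'$, the coordinatewise maximum. If $G$ has scale $i$ and contains $h$ or $H$ as a factor, (\ref{KH}) gives
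\begin{equation}\label{local}
\Big|\int G\,d(\mu-\nu)\Big|\leq C\epsilon\,2^{|i|}w^{1/a'}=CDw\,2^{|i|}.
\end{equation}

We claim that $N'D/v\geq(t/t_0)^2$. Suppose not. Then $D\leq v$, and (\ref{local}) with $G=H$ gives
\begin{equation}\label{mass}
\int H\,d(\mu+\nu)\leq Cw .
\end{equation}
Let $v_0=(Dv/N')^{1/2}\leq v$, and note that
\[
NN'v_0=Dw/v_0=w(N'D/v)^{1/2}\leq wt/t_0 .
\]
We show that, for every level $j'$,
\begin{equation}\label{cross}
\Big|\int hg_{j'}\,d(\mu-\nu)\Big|\leq Ctw .
\end{equation}
If $2^{-|j\vee j'|}\geq v_0$, then (\ref{local}) bounds the left side by $Ct_0Dw/v_0$, which suffices.

Otherwise choose $i$ with $j\leq i\leq j\vee j'$ coordinatewise and $v_0\leq2^{-|i|}<2v_0$. The support of $hg_{j'}$ is covered by at most $NN'$ boxes $I_{j,l}\cap I_{j',l'}$, each with $b$-th side at most $C2^{-i_b}$. Consider the tensor product hat functions on the grid with mesh widths $2^{-i_1},\ldots,2^{-i_d}$. Let $\chi$ be the sum of those whose support meets one of these boxes. Then $0\leq\chi\leq1$, $\chi=1$ on the boxes, $\chi$ has scale $i$, and $\int\chi\,d\mu\leq CNN'v_0$. Moreover $|hg_{j'}|\leq Ct_0H\chi$. Using $\nu\geq0$ and then (\ref{local}) for $H\chi$, we get
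\[
\Big|\int hg_{j'}\,d(\mu-\nu)\Big|\leq Ct_0\int H\chi\,d(\mu+\nu)\leq Ct_0(NN'v_0+Dw/v_0).
\]
This proves (\ref{cross}).

Since $|f|<t$ on $\cR$, (\ref{mass}) and (\ref{cross}) yield
\[
\int fh\,d\mu=\int fh\,d\nu+\int eh\,d(\mu-\nu)+\sum_{j'}\int hg_{j'}\,d(\mu-\nu)\leq C_2Btw ,
\]
where $C_2$ does not depend on $C_0$. For $C_0>C_2$ this contradicts (\ref{test}), and the claim follows. It gives
\[
N'/N\geq L^{-2m}\frac{v}{DN}=L^{-2m}\epsilon^{-1}v^2w^{1/a-1}.
\]
Since $N'/N\geq1$, this implies (\ref{growth}).

{\bf Proof of (\ref{growth}) under (A2):} Let $G=\sum_{j'}g_{j'}$, so that $|G|\leq CBt_0$, and let $A=\{|G|>(C_1+2)Bt\}$. By (\ref{test}), $Ltw\leq CBt_0\mu(A)+CBtw$. For $C_0$ large enough this gives $\mu(A)\geq wt/t_0$.

Each of the at most $BN'$ terms of $G$ has a $b$-th partial derivative bounded by a function of $x_b$ alone with integral at most $Ct_0$. Hence $|\partial_bG(x)|\leq W_b(x_b)$ with $\int W_b\leq CBN't_0$, for $b=1,2$. Cut the $b$-th axis into at most $CBN't_0/t$ intervals, on each of which $\int W_b\leq t/2$. On each cell of the resulting grid, $G$ oscillates by at most $t$. On a cell that meets $A$ we therefore have $|f|>t$. Such a cell contains no knot, and so has area at most $\epsilon$. It follows that
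\[
wt/t_0\leq\mu(A)\leq C\epsilon(BN't_0/t)^2 .
\]
Since $w/N^2=v^2/w$, $B\leq L$ and $t_0/t\leq L^m$, we obtain (\ref{growth}) with $a=\infty$.

{\bf Iteration:} From $\|f\|_{r,p}=1$ we have $t\leq v^rw^{-1/p}$. For $v\leq w\leq1$,
\[
v^rw^{-1/p}\leq(v^2w^{1/a-1})^\gamma .
\]
Indeed, the logarithms of both sides are affine in $\log w$, and the inequality holds at $w=1$ and at $w=v$ by the definition of $\gamma$. For $1<w\leq C$ it holds up to a constant. Thus $v^2w^{1/a-1}\geq ct^{1/\gamma}$, and (\ref{growth}) becomes
\[
\{N(t_i)/N(t_{i-1})\}^2\geq cL^{-Cm}t_0^{1/\gamma}/\epsilon,\qquad i=1,\ldots,m .
\]
The product of the left sides is at most $\epsilon^{-C}$. Hence $t_0\leq CL^{Cm}\epsilon^{\gamma-C/m}$, and (\ref{ft0}) completes the proof. $\Box$

\medskip
{\bf Proof of Theorems \ref{thpos}(i) and \ref{thdisp}(i):} Apply Theorem \ref{thsamp} with the folded frame, $r=k+1$ and $1/p+1/q=1$, so that $r-1/p=k+1/q$. Fix $m$ with $C/m\leq\eta/2$, and use Lemmas \ref{decay} and \ref{dual}(a). $\Box$

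\medskip
For small $\epsilon$ one can instead take $m$ of order $(\ell/\log\ell)^{1/2}$. Both the loss $\epsilon^{-\eta}$ and the bound on the $L_1$-norm then become $\exp(C\sqrt{\ell\log\ell})$.

\section{Upper bound when the fit has real coefficients}\label{s5}
{\bf Proof of Theorem \ref{threal}(i):} The range of $\bar\mu$ on $L^2$ is closed under products, with
\begin{equation}\label{algebra}
\|\partial(h_1h_2)\|_2\leq2^d\|\partial h_1\|_2\|\partial h_2\|_2 .
\end{equation}
To see this, note that $|\partial_sh_1|$ is bounded by a function of $x_s$ alone with $L^2$-norm at most $\|\partial h_1\|_2$. The same holds for $h_2$ and the complement of $s$. Now apply Leibniz's rule.

Let $f=\bar\mu^{k+1}(g)$ vanish on $\cR$, with $\|g\|_2\leq1$, and put $V=\|\partial f\|_2<\infty$. In the folded frame let $f_j=\sum_lc_{j,l}\psi_{j,l}$ and $A_j^2=2^{-|j|}\sum_lc_{j,l}^2$. Then
\[
\int ff_j\,d\mu=A_j^2,\qquad\|\partial f_j\|_2\leq C2^{|j|}A_j,\qquad\|f_j\|_\infty\leq C2^{|j|/2}A_j .
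\]
The product $ff_j$ vanishes on $\cR$. So Lemma \ref{dual}(b) and (\ref{algebra}) give $A_j^2\leq C\epsilon V2^{|j|}A_j$. Together with Lemma \ref{decay},
\begin{equation}\label{Aj}
A_j\leq C\min\{\epsilon V2^{|j|},\,2^{-(k+1)|j|}\}.
\end{equation}
We may assume that $\epsilon$ is small. If $k=0$, then $V\leq1$. If $k\geq1$, then for every integer $i\geq1$,
\[
V\leq C\sum_j2^{|j|}A_j\leq Ci^{d-1}4^i\epsilon V+Ci^{d-1}2^{-ki}.
\]
Take the largest $i$ for which the coefficient of $V$ on the right is at most $1/2$. In both cases we obtain $V\leq C\ell^C\epsilon^{k/2}$. By (\ref{Aj}),
\[
\|f\|_\infty\leq C\ell^C\sum_j\min\{\epsilon^{1+k/2}2^{3|j|/2},\,2^{-(k+1/2)|j|}\}\leq C\ell^C\epsilon^{(2k+1)/4},
\]
since the two terms agree at $2^{|j|}=\epsilon^{-1/2}$. Lemma \ref{dual}(b) finishes the proof. $\Box$

\section{Knot-point sets showing that the exponents cannot be improved}\label{s6}
Fix a smooth function $\zeta\geq0$ with compact support in $(0,1)^d$ that equals $1$ on $[1/8,7/8]^d$. The first lemma is the standard bump function bound.

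\begin{lemma}\label{hole}
Every set $\cR$ of $J$ knots satisfies $E_{k,q}(\cR)\geq c\,\delta(\cR)^{k+1/q}\geq cJ^{-k-1/q}$ and $\epsilon(\cR)\geq c\,\delta(\cR)^{3/2}$.
\end{lemma}
{\bf Proof:} Rescale $\zeta$ to an empty box of volume $\delta$. The resulting $f$ has $\|f\|_\infty\geq1$, $\int f\,d\mu\geq c\delta$, $\|\partial^{k+1}f\|_p\leq C\delta^{-k-1/q}$ and $\|\partial f\|_2\leq C\delta^{-1/2}$. Apply Lemma \ref{dual}. The first coordinates of the knots leave a gap of length at least $1/(J+1)$, so $\delta(\cR)\geq1/(J+1)$. $\Box$

\medskip
The second lemma adapts the aliasing argument of \citet{BKUV17}.

\begin{lemma}\label{alias}
If $d\geq2$ and $\cR$ is a rank-1 lattice of size $J$, then $E_{k,q}(\cR)\geq cJ^{-(k+1)/2}$.
\end{lemma}
{\bf Proof:} By the pigeonhole principle there are integers $(b_1,b_2)\neq(0,0)$ with $|b_i|\leq\sqrt J$ and $b_1z_1\equiv b_2z_2 \pmod J$. The function
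\[
f(x)=\zeta(x)\{\sin(2\pi b_1x_1)-\sin(2\pi b_2x_2)\}
\]
vanishes on $\cR$ and has $\|f\|_\infty\geq1$. Each of its two terms oscillates in one coordinate only, so $\|\partial^{k+1}f\|_\infty\leq CJ^{(k+1)/2}$. Apply Lemma \ref{dual}(c). $\Box$

\medskip
{\bf Proof of Theorem \ref{thpos}(ii):} Take a rank-1 lattice with $J\leq C\ell^d/\epsilon$ points and star discrepancy at most $\epsilon/2$. If $\gamma=(k+1)/2$, Lemma \ref{alias} applies. Otherwise let $\delta=(\epsilon/2)^{a/(a+1)}$, and replace the first coordinate $u_1$ of every knot by $\max(u_1,\delta)$. The empirical distribution function becomes $0$ on $\{x_1<\delta\}$, where $F\leq\delta$, and is unchanged elsewhere. So the new set has $\epsilon_a^+\leq\epsilon/2+\delta^{1+1/a}=\epsilon$. Its dispersion is at least $\delta$, and Lemma \ref{hole} applies. $\Box$

\medskip
{\bf Proof of Theorem \ref{thdisp}(ii):} For a large integer $m$ let $f_0(x)=\sum_i\cos(2\pi mx_i)$. An open box of volume greater than $m^{-\lfloor d/2\rfloor-1}$ has at least $\lceil d/2\rceil$ sides longer than $1/m$. The corresponding terms of $f_0$ can cancel the others, so the box contains a zero of $f_0$. Apply this to concentric boxes with halved sides. It shows that a sufficiently dense finite subset $\cR$ of $\{f_0=0\}$ has $\delta(\cR)\leq2^dm^{-\lfloor d/2\rfloor-1}$. Lemma \ref{dual}(c) for $\zeta f_0$ gives $E_{k,q}(\cR)\geq cm^{-k-1}$. $\Box$

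\medskip
Theorem \ref{threal}(ii) is proved in the Appendix.

\section{Consequences for HAL, the Brownian sheet and rank-1 lattices}\label{s7}
\subsection{Number of low-discrepancy knots needed by the $k$-th order spline HAL-MLE}
By Theorem 1 of \citet{vdL23}, a function in the smoothness class $D^{(k)}_M([0,1]^d)$ is a sum of finitely many blocks $\bar\phi(x_{-s})\int\phi_u^k(x_s)\,d\rho(u)$. Here $s\subset\{1,\ldots,d\}$, and $\bar\phi$ is a multiple of a monomial, bounded by $1$ and of degree at most $k$ in each coordinate. The total variations of the measures $\rho$ sum to at most $M$. For empty $s$ the integral is a constant. The working model replaces each integral with $s\neq\emptyset$ by a sum over $J$ knots in $[0,1]^{|s|}$.

\begin{corollary}\label{corhal}
Let $(X_i,Y_i)$, $i\leq n$, be i.i.d.\ from $P_0$, with $Y$ bounded and $X$ having a density on $[0,1]^d$ that is bounded above and away from zero. Let $Q_0=E_0(Y\mid X)\in D^{(k)}_M([0,1]^d)$. Let $Q_n$ be the least squares fit in the working model under the constraint $\|\beta\|_1\leq\log^bn$.\newline
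(i) Suppose that every block uses a low-discrepancy set of $J\geq n^{2/(2k+3)+\eta}$ knots, $\eta>0$. If the constant $b$ is large enough, then
\[
\|Q_n-Q_0\|_{P_0}=O_P(n^{-(k+1)/(2k+3)}\log^Cn).
\]
(ii) Suppose that $d\geq2$ and that the block $s=\{1,\ldots,d\}$ uses a rank-1 lattice of size $J$. Then some $Q_0\in D^{(k)}_M([0,1]^d)$ is at $L^2(P_0)$-distance at least $cMJ^{-(k+1)/2}$ from the entire working model. So the rate in (i) can hold uniformly over the class only if $J\geq n^{2/(2k+3)-o(1)}$.
\end{corollary}
{\bf Proof:} (i) Apply Theorem \ref{thpos}(i) to each block, with $a=\infty$, $q=2$ and $\epsilon=n^{-2/(2k+3)-\eta/2}$. Here $\gamma=(k+1)/2$. For large $b$ and $n$, the constrained model therefore contains a function within $O(n^{-(k+1)/(2k+3)})$ of $Q_0$.

The fits with $\|\beta\|_1\leq1$ have $L^2$ bracketing entropy at most $Ct^{-1/(k+1)}\log^C(1/t)$ at small radius $t$, whatever the knots. For $k=0$ this is the bound of \citet{Gao13} for distribution functions, applied to each block; see \citet{BiL19}. For $k\geq1$ use the plain frame. Each univariate factor of a basis function has a bounded $k$-th derivative and is a polynomial of degree at most $k$ on both sides of one point. So at level $j$ it has at most $C$ non-zero coefficients, each $O(2^{-kj})$. Hence $\sum_l|c_{j,l}(Q)|\leq C2^{-k|j|}$ for every such fit $Q$. The levels $|j|>C\log(1/t)$ contribute at most $t$. Among the other levels, the number of coefficients of modulus at least $t$ is at most
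\[
\sum_jC\min\{2^{|j|},2^{-k|j|}/t\}\leq Ct^{-1/(k+1)}\log^d(1/t).
\]
Their positions, and their values rounded to multiples of $t$, determine $Q$ within $Ct\log^d(1/t)$ in supremum norm. This proves the entropy bound.

All fits are bounded by $\log^bn$. The rate theorem for sieve M-estimators \citep[Theorem 3.4.1 with Lemma 3.4.2]{VW96} then bounds $\|Q_n-Q_0\|_{P_0}$, in probability, by a constant times the approximation error plus the solution $\delta$ of $\delta^{1-1/(2k+2)}\log^Cn=\sqrt n\,\delta^2$. This is the stated rate.

(ii) Let $f$ be the function in the proof of Lemma \ref{alias}. Then $\partial^{k+1}f$ is also orthogonal to all other blocks, since their members are polynomials of degree at most $k$ in some coordinate. Take $Q_0=M\phi_u^k$, where $u$ maximizes $|f|$. $\Box$

\medskip
The required number of lattice knots is thus essentially the square of the number $n^{1/(2k+3)}$ suggested in \citet{vdL23}.

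\subsection{Prediction of the Brownian sheet and recovery from function values}
\begin{corollary}\label{corsheet}
Let $W$ be the Brownian sheet on $[0,1]^d$. For every $\cR$ and $\eta\in(0,1)$,
\[
c\,\delta(\cR)\leq\sup_x{\rm Var}\big(W(x)\mid W(u),\,u\in\cR\big)\leq CD^*(\cR)^{1-\eta}.
\]
For $d=2$ the upper bound holds with $\delta(\cR)$ in place of $D^*(\cR)$.
\end{corollary}
{\bf Proof:} The conditional variance is the squared $L^2$-distance from the indicator of $[0,x]$ to the span of the indicators of $[0,u]$, $u\in\cR$. Its supremum over $x$ is $E_{0,2}(1-\cR)^2$. The reflection $u\mapsto1-u$ preserves dispersion and multiplies star discrepancy by at most $2^d$. Apply Lemma \ref{hole} and Theorems \ref{thpos}(i) and \ref{thdisp}(i). $\Box$

\medskip
So every low-discrepancy design has maximal prediction variance $J^{-1+o(1)}$, while no design has less than $cJ^{-1}$. In the plane, the maximal prediction variance of any design equals the area of its largest empty rectangle, up to a subpolynomial factor.

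Next let $H^r_{\rm mix}$, $r>1/2$, be the $d$-fold Hilbert tensor power of the Sobolev space $H^r$ on the interval or the circle. Let $e_r(\cR)$ be the least worst case supremum norm error with which its unit ball can be recovered from values on $\cR$. It is classical that kernel interpolation attains this error, and that
\[
e_r(\cR)=\sup\{\|f\|_\infty:\ \|f\|_{H^r_{\rm mix}}\leq1,\ f=0\mbox{ on }\cR\}.
\]

\begin{corollary}\label{correc}
For every $\cR$ and $\eta>0$ we have $e_r(\cR)\leq CD^*(\cR)^{\min\{r/2,\,r-1/2\}-\eta}$. If $r\leq1$, every low-discrepancy set attains the optimal exponent $r-1/2$. If $d\geq2$, the infimum of $e_r$ over rank-1 lattices of size $J$ is $J^{-\min\{r/2,\,r-1/2\}+o(1)}$.
\end{corollary}
{\bf Proof:} For the plain frame with more than $r$ vanishing moments, the univariate projection on level $j$ has norm at most $C2^{-rj}$ from $H^r$ to $L^2$. Norms of tensor products of Hilbert space operators multiply, so $\|f\|_{r,2}\leq C\|f\|_{H^r_{\rm mix}}$. Theorem \ref{thsamp} with $p=2$ and $a=\infty$ gives the upper bound. A bump function of $x_1$ in a gap of the first coordinates gives $e_r(\cR)\geq cJ^{-(r-1/2)}$ for all sets of size $J$. For a lattice, the function $\sin(2\pi b_1x_1)-\sin(2\pi b_2x_2)$ of Lemma \ref{alias} gives $e_r(\cR)\geq cJ^{-r/2}$, as in \citet{BKUV17}. $\Box$

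\section{Summary and concluding remarks}\label{s8}
{\bf One fit certifies the whole class:} The error in fitting the uniform distribution function controls approximation at every order $k$, with an exponent that does not decay with $d$. Requiring non-negative coefficients improves the exponent, and the resulting guarantee also controls the $L_1$-norm that HAL needs.

{\bf When the certificate is optimal:} For $a=\infty$ and $\epsilon=J^{-1+o(1)}$, Theorem \ref{thpos}(i) meets the universal lower bound of Lemma \ref{hole} exactly when $k=0$ and $q\geq2$, or $k=1$ and $q=\infty$. In all other cases lattices fall short of that bound by a power of $J$.

{\bf What remains open:} We do not know whether $\epsilon^{-\eta}$ in Theorem \ref{thpos} can be replaced by a power of $\ell$. The exponent in Theorem \ref{threal} is proved sharp only as $d\rightarrow\infty$, and we do not control the size of the sets that show this. For fixed $d$ it can be larger. For $d=2$ and $k=0$ it equals $1/3$, by Lemma \ref{hole} and Theorems \ref{thdisp}(i) and \ref{thpos}(ii). Finally, dispersion determines the exponent of $E_{0,2}$ for $d=2$ and does not for $d\geq4$. We have not decided the case $d=3$.

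\section{Notation Index}
\begin{description}
\item[$\mu$, $F$:] Lebesgue measure on the unit cube and its distribution function.
\item[$E_{k,q}(\cR,\Lambda)$:] worst $L^q$-error over ${\cal F}^{(k)}_1$, with knots in $\cR$ and $L_1$-norm at most $\Lambda$.
\item[$\epsilon(\cR)$, $\epsilon_a^+(\cR)$:] errors in fitting $F$ with real and with non-negative coefficients.
\item[$D^*(\cR)$, $\delta(\cR)$:] star discrepancy and dispersion.
\item[$\partial$, $\bar\mu^{k+1}$:] the mixed derivative $\partial_1\cdots\partial_d$, and $(k+1)$-fold integration from the upper faces.
\item[$\psi_{j,l}$, $c_{j,l}$, $\|\cdot\|_{r,p}$:] localized frame, its coefficients, and the resulting smoothness norm.
\item[$\ell$, $\zeta$:] $\log(1/\epsilon)$, and the cutoff function of Section \ref{s6}.
\end{description}

\appendix
\section{Appendix: Proof of Theorem \ref{threal}(ii)}
We construct a function that is large in a thin slab. Inside the slab its zeros stay near a hypersurface, but real coefficients allow us to extrapolate from there to the rest of the slab.

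\subsection{The knot-point set}
Fix an even $K\geq2$. Let $d_1=3K^2+1$ and $d=1+d_1+K$, and write points of the cube as $(x,y,z)\in[0,1]\times[0,1]^{d_1}\times[0,1]^K$. Let $m$ be a large power of $2$, and put $\omega=m^K$ and $\tau=\omega^{-1/2}$. Constants may depend on $K$ but not on $m$. Let $\xi$ be a smooth odd function with support in $(-1,1)$ and $\max|\xi|=1$. Put $\xi_x=\xi(\omega(x-1/2))$ and
\[
f_0(x,y,z)=\tau^{-1}\xi_x\sum_{i=1}^{d_1}\cos(\pi my_i)-\sum_{i=1}^K\cos(\pi\omega z_i).
\]
We have $\|\zeta f_0\|_\infty\geq c\,\omega^{1/2}$. The first term lives in a slab of width $2/\omega$, so $\|\partial^{k+1}(\zeta f_0)\|_2\leq C(\omega m)^{k+1}$. By Lemma \ref{dual}(c), every $\cR\subset\{f_0=0\}$ satisfies
\begin{equation}\label{Elow}
E_{k,2}(\cR)\geq c\,\omega^{-(k+1/2)-(k+1)/K}.
\end{equation}

\begin{lemma}\label{small}
If $G=\bar\mu(g)$, $\|g\|_2\leq1$, and $G$ vanishes on $\{f_0=0\}$, then $|\int G\,d\mu|\leq C\omega^{-2}$.
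\end{lemma}
The lemma says that $F$ is within $C\omega^{-2}$ of the closed span of the $\phi_u^0$ with $f_0(u)=0$. So some finite $\cR\subset\{f_0=0\}$ has $\epsilon(\cR)\leq\epsilon:=2C\omega^{-2}$. By (\ref{Elow}) this proves Theorem \ref{threal}(ii), once $(k+1)/(2K)\leq\eta$. It remains to prove Lemma \ref{small}.

\subsection{A lemma on polynomials of counts}
Let $\cX=2^{-N}\mathbb Z\cap[-1,1]$. For $Y\in\cX^{d_1}$ let $\bn(Y)\in\mathbb R^{\cX\setminus\{0\}}$ count how often each non-zero value occurs in $Y$. Let $\be_y$, $y\in\cX\setminus\{0\}$, be the unit vectors, and put $\be_0=0$.

\begin{lemma}\label{poly}
Let $P$ be a polynomial of degree at most $K^2$ on $\mathbb R^{\cX\setminus\{0\}}$, and let $\|\bn\|_1\leq R$. Then $|P(\bn)|\leq C_R\max_Y|P(\bn(Y))|$, where $C_R$ does not depend on $N$. If $\sum_yy\,\bn_y=b\in\cX$, the maximum may be restricted to those $Y$ with $\sum_iY_i=b$.
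\end{lemma}
{\bf Proof:} Let $\bn=\bn^0+\sum_i\alpha_i\theta_i$, and let $\Delta_\theta$ be the forward difference with step $\theta$. Newton's formula reads
\[
P(\bn)=\sum_{|\kappa|\leq K^2}\prod_i\binom{\alpha_i}{\kappa_i}\ \Big(\prod_i\Delta_{\theta_i}^{\kappa_i}\Big)P(\bn^0).
\]
The number $|\binom{\alpha_i}{\kappa_i}|$ is at most the coefficient of $t^{\kappa_i}$ in $(1-t)^{-|\alpha_i|}$. Taking $t=1/2$, we see that $|P(\bn)|$ is at most $4^{K^2}2^{\|\alpha\|_1}$ times the largest value of $|P|$ at a point of the form $\bn^0$ plus a sum of at most $K^2$ of the $\theta_i$, with repetition allowed. For the first assertion take $\bn^0=0$ and let the $\theta_i$ be the unit vectors.

For the second take $\bn^0=\be_b$, and let the $\theta_i$ be all vectors $\be_y+\be_{y'}+\be_{y''}$ with $y+y'+y''=0$. Since $d_1=3K^2+1$, the points at which $P$ is evaluated have the form $\bn(Y)$ with $\sum_iY_i=b$. It remains to represent $\bn-\be_b$ with $\|\alpha\|_1$ bounded independently of $N$. We use the doubling argument of \citet{H41}.

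Let $\|\cdot\|_*$ be the least $\|\alpha\|_1$ in a representation by the $\theta_i$, and let $U_y=\be_y-y\be_1$. Whenever $y,y',y+y'\in\cX$,
\[
U_{y+y'}-U_y-U_{y'}=(\be_{y+y'}+\be_{-y-y'})-(\be_y+\be_{y'}+\be_{-y-y'}),
\]
which has $\|\cdot\|_*\leq2$. Also $U_0=U_1=0$. Hence $\|2U_y-U_{2y}\|_*\leq2$ for $0\leq y\leq1/2$. For $1/2<y\leq1$, the decompositions $y=(y-1)+1$ and $2y-1=y+(y-1)$ give $\|2U_y-U_{2y-1}\|_*\leq4$. Repeated doubling in this way reaches $0$ or $1$, so $\|U_y\|_*\leq4$ for $y\geq0$. Since $U_y+U_{-y}$ is one of the $\theta_i$, we have $\|U_y\|_*\leq5$ for all $y$. Finally $\bn-\be_b=\sum_y\bn_yU_y-U_b$. $\Box$

\subsection{Proof of Lemma \ref{small}}
{\bf Averaging over periods:} The section $G_x=G(x,\cdot,\cdot)$ equals $\bar\mu(g_x)$, where $g_x=\int_x^1g(t,\cdot,\cdot)dt$. We have $\|g_x\|_1\leq1$ and $\|g_x-g_{x'}\|_1\leq|x-x'|^{1/2}$.

Cut each $y$-axis into $m$ equal intervals and each $z$-axis into $\omega$ equal intervals. The substitution $Y_i=\cos(\pi my_i)$, $Z_i=\cos(\pi\omega z_i)$ maps each closed cell bijectively onto $[-1,1]^{d_1+K}$. Let $\Gamma_x(Y,Z)$ be the average of $G_x$ over the preimages of $(Y,Z)$, one in each cell, averaged further over the permutations of $Y$. This function is continuous, symmetric in $Y$ and linear in $g_x$. It satisfies
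\begin{equation}\label{vanish}
\Gamma_x(Y,Z)=0\quad\mbox{whenever}\quad\xi_x\sum_iY_i=\tau\sum_iZ_i .
\end{equation}
Moreover $\int G_x=E\,\Gamma_x(Y,Z)$, where the coordinates are independent and have the symmetric arcsine law.

Decompose $\Gamma_x=\sum_{S,T}\Gamma_x^{S,T}(Y_S,Z_T)$. Here $\Gamma_x^{S,T}$ is the mixed difference between $0$ and $(Y_S,Z_T)$, with all other coordinates set to $0$. It vanishes when one of its arguments is $0$. A mixed difference of $G_x$ within a cell is at most the integral of $|g_x|$ over the points whose $S$- and $T$-coordinates lie in the intervals of that cell. Averaging over cells gives
\begin{equation}\label{comp}
|\Gamma_x^{S,T}|\leq m^{-|S|}\omega^{-|T|}\|g_x\|_1 .
\end{equation}

{\bf Outside the slab:} Suppose $\xi_x=0$. Let $Z'=(Z_1,-Z_1,\ldots,Z_1,-Z_1)$. The terms with $|T|\leq1$ have the same expectation at $(Y,Z')$ as at $(Y,Z)$, and $\Gamma_x(Y,Z')=0$ by (\ref{vanish}). By (\ref{comp}), $\int G_x=O(\omega^{-2})$.

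{\bf Inside the slab:} Let $|x-1/2|\leq1/\omega$ and $x'=1-x$, so that $\xi_{x'}=-\xi_x$. By (\ref{comp}), $\Gamma_x(Y,Z)=\Gamma_x(Y,0)+O(\omega^{-1})$. Since the slab has width $2/\omega$, the lemma will follow from
\begin{equation}\label{pair}
\Gamma_x(Y,0)+\Gamma_{x'}(Y,0)=O(\omega^{-1})\quad\mbox{uniformly in $x$ and $Y$}.
\end{equation}
By continuity we may take $Y\in\cX^{d_1}$, with $N$ so large that $\tau\in\cX$. We take $m$ so large that $K\tau\leq1$. Put $b_0=\sum_iY_i$.

For $i\leq K^2$ consider the function $Y'\mapsto\sum_{|S|=i}\Gamma_x^{S,T}(Y'_S,\xi_x1_T)$ on $\cX^{d_1}$. All its terms are given by one symmetric function of $i$ arguments, which vanishes when an argument is $0$. Group the terms by the multiplicities $\kappa$ of their arguments. The sum is then a linear combination of the products $\prod_y\binom{\bn_y(Y')}{\kappa_y}$ with $|\kappa|=i$. This defines a polynomial $P^{i,T}$ of degree at most $i$ in $\bn(Y')$, which depends linearly on $g_x$. (This is the symmetrization of \citet{MP69}.) Put
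\[
p^T(b)=\sum_{i=0}^{K^2}P^{i,T}\big(\bn(Y)+(b-b_0)\be_1\big).
\]
By (\ref{comp}) and the first part of Lemma \ref{poly}, the following hold.
\begin{itemize}
\item $p^T$ has degree at most $K^2$, and its coefficients are $O(\omega^{-|T|}\|g_x\|_1)$.
\item The coefficients of $p^\emptyset$ of degree greater than $K$ are $O(m^{-K})=O(\omega^{-1})$.
\item $p^\emptyset(b_0)=\Gamma_x(Y,0)+O(\omega^{-1})$.
\end{itemize}

Let $A\subset\{1,\ldots,K\}$. By (\ref{vanish}), $\Gamma_x(Y',\xi_x1_A)=0$ whenever $\sum_iY_i'=\tau|A|$. The terms with $|S|>K^2$ are $O(m^{-K^2})$. The second part of Lemma \ref{poly} therefore gives
\[
\sum_{T\subset A}p^T(\tau|A|)=O(m^{-K^2}).
\]
For $0\leq i\leq K$, multiply by $(-1)^{i-|A|}$ and sum over $A\subset\{1,\ldots,i\}$. We get
\[
\sum_{T\subset\{1,\ldots,i\}}\Delta_\tau^{i-|T|}p^T(\tau|T|)=O(m^{-K^2}).
\]
Now divide by $\tau^i$. The right side becomes $O(m^{-K^2/2})=O(\omega^{-1})$. A term with $|T|\geq2$ becomes $O((\tau\omega)^{-|T|})=O(\omega^{-1})$. A term with $|T|=1$ becomes $\tau^{-1}(p^T)^{(i-1)}(0)+O(\omega^{-1})$. Hence
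\[
\tau^{-i}\Delta_\tau^ip^\emptyset(0)=-\tau^{-1}\sum_{l=1}^i(p^{\{l\}})^{(i-1)}(0)+O(\omega^{-1}),\qquad0\leq i\leq K .
\]
For $i>K$ the left side involves only coefficients of degree greater than $K$, so it is $O(\omega^{-1})$. Insert these estimates into Newton's formula $p^\emptyset(b_0)=\sum_i\binom{b_0/\tau}{i}\Delta_\tau^ip^\emptyset(0)$, and use $\tau^i\binom{b_0/\tau}{i}=b_0^i/i!+O(\tau)$. This yields
\[
\Gamma_x(Y,0)=-\tau^{-1}{\cal L}(g_x)+O(\omega^{-1}),\qquad
{\cal L}(g_x)=\sum_{i=1}^K\frac{b_0^i}{i!}\sum_{l=1}^i(p^{\{l\}})^{(i-1)}(0).
\]
For fixed $Y$ and $\xi_x$, the map ${\cal L}$ is a linear functional on $L^1$ of norm $O(\omega^{-1})$, because (\ref{comp}) does not use the vanishing of $G$.

Repeat the argument for $\Gamma_{x'}$ at the same points $Z=\xi_x1_A$. By (\ref{vanish}) it vanishes there when $\sum_iY'_i=-\tau|A|$. So we obtain the same formula, with the same functional ${\cal L}$ and with $-\tau$ in place of $\tau$. Adding the two formulas gives
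\[
|\Gamma_x(Y,0)+\Gamma_{x'}(Y,0)|\leq C\tau^{-1}\omega^{-1}\|g_x-g_{x'}\|_1+C\omega^{-1}\leq C\omega^{-1},
\]
since $\|g_x-g_{x'}\|_1\leq(2/\omega)^{1/2}=\sqrt2\,\tau$. This is (\ref{pair}). $\Box$

\end{document}
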